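# Variance minimization as a short route to the comparison of causality-aware confounding adjustment and linear residualization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confounders can be regressed out of the inputs of a learner either with or without the output in the regression. The first option is known as causality-aware adjustment, and the second as linear residualization. Chaibub Neto proved that, asymptotically, the first leaves every input with at least as strong a covariance with the output as the second, even if the linear model is misspecified. That proof computes both covariances and then handles correlated confounders by a singular value decomposition. Here we prove the theorem with two displayed inequalities, and never compute the covariance of the residualized input. We use only that residualization minimizes variance, together with the Cauchy–Schwarz inequality. One more display proves the conjectured comparison of mean squared errors, for any number of inputs and confounders.

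## 1 Introduction

In an anticausal prediction task [1], the output causes the inputs, as a disease causes its symptoms. Variables such as age may act on both. A standard remedy, especially in neuroimaging [2], is to replace each input by its residual from a regression on these confounders. The causality-aware adjustment [3] instead regresses the input on the confounders and the output together, and subtracts only the confounder terms.

The main theorem of Chaibub Neto [4] says that the causality-aware input covaries with the output at least as strongly as the residualized input does. The proof has three stages. It derives formulas for both covariances, bounds their ratio by means of the multiple correlation coefficient when the confounders are uncorrelated, and reduces the general case to that one by a rescaled singular value decomposition.

A shorter route is implicit in the literature on two-step regression. Freund, Vail and Clunies-Ross [5] and Goldberger and Jochems [6] studied the regression of a residual on a further variable. Its slope is the multiple regression slope times $1-R^2$, where $R^2$ comes from regressing the further variable on the first-step regressors (see [7] for a recent account of this bias). This identity follows from the Frisch–Waugh–Lovell theorem, or from the substitution that Lovell [8] uses to prove that theorem. Together with $0\le R^2\le1$, it gives the shortest earlier argument we know. Both routes introduce a regression of the output on the confounders, derive an exact attenuation factor, and bound that factor.

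In this paper, we show that none of these three steps is needed. Both adjustments subtract a linear combination of the confounders, and residualization chooses the combination that leaves the least variance. Neither adjustment changes the noise, so residualization leaves no more signal than its competitor. The causality-aware signal is proportional to the output, and no signal of equal or smaller size can covary with the output more strongly. The ingredients are textbook facts about least squares, but we have not seen the theorem proved in this way.

The argument also shows that the causality-aware inputs give an asymptotic mean squared error (MSE) no larger than that of the residualized inputs. This was conjectured in [4], and proved there for one confounder and at most two inputs.

## 2 Background

### 2.1 Notation

We write $\boldsymbol X=(X_1,\dots,X_p)^T$ for the inputs, $\boldsymbol A=(A_1,\dots,A_k)^T$ for the confounders, and $Y$ for the output. All have mean 0 and finite variance, and $Var(Y)=1$. The inputs and confounders are also scaled to unit variance in [4], which we do not require. For a centered variable $V$, let $\|V\|=Var(V)^{1/2}$.

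### 2.2 The confounded anticausal prediction task

The working model of [4] is

$$
\boldsymbol X=\boldsymbol\Gamma_{XA}\boldsymbol A+\boldsymbol\Gamma_{XY}Y+\boldsymbol W_X,\qquad Cov(\boldsymbol W_X,\boldsymbol A)=0,\quad Cov(\boldsymbol W_X,Y)=0, \tag{1}
$$

$$
Y=\boldsymbol\Gamma_{YA}\boldsymbol A+W_Y,\qquad Cov(W_Y,\boldsymbol A)=0. \tag{2}
$$

The coefficients are those of population least squares, and the zero covariances are the normal equations. Thus (1) and (2) place no restriction on the joint distribution. The true mechanism may be nonlinear, the variables may be discrete, and the confounders may be correlated. We need (2) only for the explicit formulas of Theorem 1.

### 2.3 Linear residualization adjustment

The residualized inputs are the least squares residuals $\boldsymbol X_r=\boldsymbol X-\boldsymbol\Omega_{XA}\boldsymbol A$ of $\boldsymbol X$ on $\boldsymbol A$. By the definition of least squares,

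$$
\|X_{r,j}\|\le\|X_j-\boldsymbol b^T\boldsymbol A\|\qquad\text{for every }\boldsymbol b\in\mathbb R^k. \tag{3}
$$

Equivalently, $X_{r,j}$ is the unique variable of the form $X_j-\boldsymbol b^T\boldsymbol A$ that is uncorrelated with $\boldsymbol A$.

### 2.4 Causality-aware counterfactual adjustment

The causality-aware inputs are obtained by deleting the confounder term of (1):

$$
\boldsymbol X_c=\boldsymbol X-\boldsymbol\Gamma_{XA}\boldsymbol A=\boldsymbol\Gamma_{XY}Y+\boldsymbol W_X. \tag{4}
$$

### 2.5 A note on the large sample limit

In practice, either method returns $\boldsymbol X-\hat{\boldsymbol B}\boldsymbol A$, where $\hat{\boldsymbol B}$ is the least squares estimate of $\boldsymbol\Omega_{XA}$ or $\boldsymbol\Gamma_{XA}$. Suppose, as in [3, 4], that the regressors are not collinear and, as in [4], that the training and test examples are i.i.d. from one distribution. Then $\hat{\boldsymbol B}$ is a function of sample covariances that is continuous at their population values. By the strong law of large numbers, it converges almost surely to the population coefficient.

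On either the training or the test set, the sample covariance of the adjusted inputs with $Y$ is $\widehat{Cov}(\boldsymbol X,Y)-\hat{\boldsymbol B}\,\widehat{Cov}(\boldsymbol A,Y)$. It therefore converges to $Cov(\boldsymbol X_r,Y)$ or $Cov(\boldsymbol X_c,Y)$. These limits are the asymptotic covariances compared in [4]. No rank condition is used outside this subsection.

## 3 Results

Our first two theorems are those of [4], with the same numbering. The first is included for completeness, and our proof of the second does not use it.

**Theorem 1.** *In the setting of Section 2,*

$$
\begin{aligned}
Cov(\boldsymbol X,Y)&=\boldsymbol\Gamma_{XY}+\boldsymbol\Gamma_{XA}\,Cov(\boldsymbol A)\,\boldsymbol\Gamma_{YA}^T,\\
Cov(\boldsymbol X_c,Y)&=\boldsymbol\Gamma_{XY},\\
Cov(\boldsymbol X_r,Y)&=\boldsymbol\Gamma_{XY}\,\bigl(1-\boldsymbol\Gamma_{YA}\,Cov(\boldsymbol A)\,\boldsymbol\Gamma_{YA}^T\bigr).
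\end{aligned}
$$

**Theorem 2 (main theorem).** *In the setting of Section 2, every input $j$ satisfies*

$$
|Cov(X_{r,j},Y)|\le|Cov(X_{c,j},Y)|.
$$

Both are proved in Supplementary Section 1. The proof of Theorem 2 writes $X_{c,j}=\gamma Y+W$ and $X_{r,j}=S+W$, with the same noise $W$, and shows that $\|S\|$ lies between the two absolute covariances.

As an illustration, take a single standardized confounder having correlation $\phi$ with $Y$. Then $S=\gamma(Y-\phi A)$, and the three quantities are

$$
|\gamma|(1-\phi^2)\;\le\;|\gamma|\sqrt{1-\phi^2}\;\le\;|\gamma|.
$$

The general proof needs no expression for $S$, so correlations among the confounders never enter.

We next turn to predictive performance. Following [4], we measure the asymptotic MSE by the error of the population least squares predictor,

$$
MSE_c=\min_{\boldsymbol\beta}\|Y-\boldsymbol\beta^T\boldsymbol X_c\|^2,\qquad MSE_r=\min_{\boldsymbol\beta}\|Y-\boldsymbol\beta^T\boldsymbol X_r\|^2.
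$$

Applying Theorem 2 to linear combinations of the inputs gives the following.

**Theorem 3.** *In the setting of Section 2, for every $\boldsymbol\beta\in\mathbb R^p$ there is a $t\in[-1,1]$ with*

$$
\|Y-t\boldsymbol\beta^T\boldsymbol X_c\|\le\|Y-\boldsymbol\beta^T\boldsymbol X_r\|.
$$

*In particular, $MSE_c\le MSE_r$ for all $p$ and $k$.*

The proof is in Supplementary Section 2. Since $|t|\le1$, the comparison also holds when both coefficient vectors are restricted to the same norm ball, as in the constrained forms of ridge regression and the lasso.

## 4 Final remarks

The proof of Theorem 2 uses (3) for just one competitor, namely $X_{c,j}$. Its conclusion therefore holds with $X_{r,j}$ replaced by any adjusted input $X_j-\boldsymbol b^T\boldsymbol A$ whose variance is at most that of $X_{c,j}$.

The joint distribution in Section 2 may also be the empirical distribution of a standardized sample. Hence the theorems hold exactly at finite sample sizes when both adjustments are fitted and evaluated on that same sample.

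The conjectures of [4] on classification accuracy and the area under the ROC curve involve more than second moments, and we make no claim about them.

## References

[1] B. Schölkopf, D. Janzing, J. Peters, E. Sgouritsa, K. Zhang and J. Mooij. On causal and anticausal learning. *Proceedings of ICML*, 2012.

[2] L. Snoek, S. Miletić and H. S. Scholte. How to control for confounds in decoding analyses of neuroimaging data. *NeuroImage* 184 (2019), 741–760.

[3] E. Chaibub Neto. Towards causality-aware predictions in static anticausal machine learning tasks: the linear structural causal model case. arXiv:2001.03998, 2020.

[4] E. Chaibub Neto. Causality-aware counterfactual confounding adjustment as an alternative to linear residualization in anticausal prediction tasks based on linear learners. arXiv:2011.04605, 2020.

[5] R. J. Freund, R. W. Vail and C. W. Clunies-Ross. Residual analysis. *Journal of the American Statistical Association* 56 (1961), 98–104.

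[6] A. S. Goldberger and D. B. Jochems. Note on stepwise least squares. *Journal of the American Statistical Association* 56 (1961), 105–110.

[7] W. Chen, P. Hribar and S. Melessa. Incorrect inferences when using residuals as dependent variables. *Journal of Accounting Research* 56 (2018), 751–796.

[8] M. C. Lovell. A simple proof of the FWL theorem. *Journal of Economic Education* 39 (2008), 88–91.

The attributions to [5], [6] and [8] are from memory. No proof below relies on a cited result.

# SUPPLEMENT

## 1 Proofs of Theorems 1 and 2

Besides the bilinearity of covariance, we use two facts about centered variables:

1. If $U$ and $V$ are uncorrelated, then $\|U\pm V\|^2=\|U\|^2+\|V\|^2$.
2. $|Cov(U,Y)|\le\|U\|$. This is the Cauchy–Schwarz inequality, since $\|Y\|=1$.

The two subsections below are independent of each other.

### 1.1 Proof of Theorem 1

This is a direct calculation, using the substitution found in [4, Section 2.4] and in [8].

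*Proof.* By (2), $Cov(\boldsymbol A,Y)=Cov(\boldsymbol A)\boldsymbol\Gamma_{YA}^T$. Taking covariances with $Y$ in (1) and (4) then gives the first two formulas. Substituting (2) into (1) gives

$$
\boldsymbol X-(\boldsymbol\Gamma_{XA}+\boldsymbol\Gamma_{XY}\boldsymbol\Gamma_{YA})\boldsymbol A=\boldsymbol\Gamma_{XY}W_Y+\boldsymbol W_X.
$$

The right side is uncorrelated with $\boldsymbol A$, so it equals $\boldsymbol X_r$. The third formula follows because $Cov(\boldsymbol W_X,Y)=0$ and $Cov(W_Y,Y)=1-\boldsymbol\Gamma_{YA}Cov(\boldsymbol A,Y)$. ∎

### 1.2 Proof of Theorem 2

**Theorem 2 (restated).** *Every input $j$ satisfies $|Cov(X_{r,j},Y)|\le|Cov(X_{c,j},Y)|$.*

*Proof.* Write row $j$ of (4) as $X_{c,j}=\gamma Y+W$. Both adjusted inputs have the form $X_j-\boldsymbol b^T\boldsymbol A$, so $X_{r,j}=S+W$ for some linear combination $S$ of $\boldsymbol A$ and $Y$. By (1), $W$ is uncorrelated with $S$ and with $Y$. Residualization minimizes variance (3), so

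$$
\|S\|^2+\|W\|^2=\|X_{r,j}\|^2\le\|X_{c,j}\|^2=\gamma^2+\|W\|^2.
$$

Hence, by Cauchy–Schwarz,

$$
|Cov(X_{r,j},Y)|=|Cov(S,Y)|\le\|S\|\le|\gamma|=|Cov(X_{c,j},Y)|.\qquad∎
$$

## 2 Mean squared error comparison in any dimension

**Theorem 3 (restated).** *For every $\boldsymbol\beta$ there is a $t\in[-1,1]$ with $\|Y-t\boldsymbol\beta^T\boldsymbol X_c\|\le\|Y-\boldsymbol\beta^T\boldsymbol X_r\|$. In particular, $MSE_c\le MSE_r$.*

*Proof.* Regard $Z=\boldsymbol\beta^T\boldsymbol X$ as a single input. Multiplying (1) by $\boldsymbol\beta^T$ shows that its causality-aware version is $Z_c=\boldsymbol\beta^T\boldsymbol X_c$. Its residualized version is $Z_r=\boldsymbol\beta^T\boldsymbol X_r$, because this variable has the form $Z-\boldsymbol b^T\boldsymbol A$ and is uncorrelated with $\boldsymbol A$.

As in the previous proof, write $Z_c=\gamma Y+W$ and $Z_r=S+W$, with $W$ uncorrelated with $S$ and $Y$. Theorem 2 gives $|Cov(S,Y)|\le|\gamma|$, so $Cov(S,Y)=t\gamma$ for some $t\in[-1,1]$. Then $1-t\gamma=Cov(Y-S,Y)$, and Cauchy–Schwarz gives

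$$
\|Y-tZ_c\|^2=(1-t\gamma)^2+t^2\|W\|^2\le\|Y-S\|^2+\|W\|^2=\|Y-Z_r\|^2.
$$

Choosing $\boldsymbol\beta$ to attain $MSE_r$ yields $MSE_c\le MSE_r$. ∎
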